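# The Number of Imputations Needed for Fractional Imputation when Confounders are Subject to Missingness

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a confounder is only partly observed, it is convenient to impute it once and use the completed data for every later analysis. Fractional imputation (FI) does this with a single weighted data set (Kim, 2011; Yang and Kim, 2016). Each incomplete record receives $M$ values from a proposal distribution. The values are then frozen, and only their fractional weights, which are nonnegative and sum to one, are fitted. Corder and Yang (2019) brought FI to causal inference and stressed that one such data set supports many estimators of a treatment effect. Their proposals use the observed covariates alone, so treatment and outcome enter only through the weights.

### 1.1 Imputation Size

The theory of Corder and Yang (2019) takes $M\to\infty$ with no rate. Their appendix varies $M$ by simulation and suggests that a small $M$ suffices for point estimation. This raises a question. *If the weights may be chosen in the best possible way, how many frozen values are needed for every analysis to behave as though $M$ were infinite?*

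### 1.2 Approaches to Address a Finite Imputation Size

The usual fractional weights are self-normalized importance weights, whose bias is typically of order $1/M$ (Agapiou et al., 2017). With $n$ records this leads to the condition $M/\sqrt n\to\infty$, familiar from simulated maximum likelihood (Lee, 1995). Calibration and balancing remove the imputation error of functions chosen in advance (Fuller and Kim, 2005; Kim, 2011; Chauvet et al., 2011).

For a single record, weighting is equivalent to selecting one of the $M$ values at random. The laws attainable by selection were characterized by Artstein (1983) and, for independent draws, by Border (1991) in auction theory. Kleiner et al. (2021) treat the majorization form of that result. Block and Polyanskiy (2023) found the worst-case selection error over divergence classes up to logarithmic factors. Shin et al. (2026) and Kurennoy et al. (2026) showed that selection by priority is at least as accurate as importance resampling. We use these ideas below. They concern the marginal law of one selected value, whereas a completed data set must also cope with imputation variance and estimated parameters, and its weights may be coordinated across records.

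### 1.3 Optimal Reweighting as an Alternative

We call a data set *fully efficient* if every bounded estimating function agrees with its $M=\infty$ version up to $o_p(n^{-1/2})$. Our results are as follows.

1. A fixed number $M\ge2$ of independent draws can be made fully efficient if and only if the Lorenz curve of the importance ratio lies strictly above $u^M$. If $M$ draws permit consistency, then $M+1$ permit full efficiency. We also give a necessary and sufficient condition for growing $M$.
2. For a Gaussian confounder drawn from its law given the observed covariates, full efficiency is possible if and only if
$$M\big/(n/\log n)^{\rho/2}\to\infty .$$
Here $\rho<1$ is a partial correlation between the confounder and the outcome.
3. A closed-form change to the weighting step attains this threshold. It needs no normalizing constants and keeps the ascent property of the algorithm.
4. With the $t(4)$ proposal used by Corder and Yang (2019), the required order is $(\log n)^3$. Over all ways of choosing the values without the treatment and outcome, it is $\sqrt{\log n}$.

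The lower bounds cover all fractional weights, including those that depend on the whole data set. To our knowledge, no necessary and sufficient conditions of this kind were previously available.

Section 2 sets out notation. Section 3 gives the general characterization, and Section 4 treats the Gaussian model. Section 5 evaluates the thresholds in two examples, and Section 6 concludes.

## 2 Setup and Notation

### 2.1 Treatment and Missing Data Notation

Let $X$ be the confounders, $A\in\{0,1\}$ the treatment, $Y$ the outcome and $R$ the missingness pattern. Write $O=(X_{\rm obs},A,Y,R)$ and $Z=X_{\rm mis}$. A parametric model for $(X,A,Y)$, with true parameter $\eta_0$, gives a conditional law $F_{o,\eta}$ of $Z$ with density $f(z\mid o;\eta)$. For a complete record this law is a point mass. Put $F_o=F_{o,\eta_0}$ and $\hat F_i=F_{O_i,\hat\eta}$. We write $Fg=\int g\,dF$ and $\|F-F'\|=\sup_B|F(B)-F'(B)|$. The positive constants $c,C$ may change from line to line.

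**Assumption 1 (Model).** The records are independent and identically distributed, treatment is ignorable, the propensity score satisfies $0<c_1\le e(X)\le c_2<1$, and the confounders are missing at random. The estimator $\hat\eta$ is a function of the observed data with $\hat\eta-\eta_0=O_p(n^{-1/2})$.

**Assumption 2 (Smoothness).** For $\eta$ near $\eta_0$,
$$|f(z\mid o;\eta)-f(z\mid o;\eta_0)|\le|\eta-\eta_0|\,G(o,z),\qquad E\!\int G(O,z)\,dz<\infty .$$

We may take $G(o,z)\ge f(z\mid o;\eta_0)$. Both assumptions hold throughout.

### 2.2 Treatment Effect Estimation Under a Finite Imputation Size

An *imputation scheme* draws $(Z_{i1},\dots,Z_{iM})$ from a law $Q_n(\cdot\mid O_i)$, independently across records given the data. The size $M$ may depend on $n$. Let $T_o(B)$ be the probability under $Q_n(\cdot\mid o)$ that at least one value falls in $B$.

A *weighting* is an array $\omega_{ij}\ge0$ with $\sum_j\omega_{ij}=1$. It may depend on all the data and all the imputed values. Its error for a function $g(o,z)$ is
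$$D_n(g)=\frac1n\sum_{i=1}^n\Big\{\sum_{j=1}^M\omega_{ij}\,g(O_i,Z_{ij})-\hat F_i\,g(O_i,\cdot)\Big\}.$$
The weighting is *consistent* if $D_n(g)=o_p(1)$ for each bounded measurable $g$. It is *fully efficient* if $D_n(g)=o_p(n^{-1/2})$ for each such $g$. As in survey sampling, this term means that drawing the values adds no error. A scheme is *adequate* if it admits a fully efficient weighting.

**Example 1 (Inverse propensity weighting).** For bounded $k_0,k_1$, the function
$$g=\frac{A\,k_1(X,Y)}{e(X)}-\frac{(1-A)\,k_0(X,Y)}{1-e(X)}$$
gives the inverse propensity weighted (IPW) estimator of $E\{k_1(X,Y(1))-k_0(X,Y(0))\}$, where $Y(a)$ are the potential outcomes. This covers subgroup and distributional effects. Every bounded function of $(X,A,Y)$ has this form.

**Example 2 (Estimated nuisance parameters).** Let $U_\vartheta$ be an IPW or augmented IPW (AIPW) function that is bounded together with two derivatives in $\vartheta$. Let $\hat\vartheta-\vartheta_0=O_p(n^{-1/2})$. Under full efficiency, a Taylor expansion gives $D_n(U_{\hat\vartheta})=o_p(n^{-1/2})$. The treatment effect estimator then has the same limit law as when $M=\infty$, and its variance needs no correction for $M$.

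## 3 Fully Efficient Fractional Imputation

### 3.1 Implementing the Weights

Consider first one record. A *rule* maps $(Z_1,\dots,Z_M)$ to weights. Its mean law is $F^\omega(B)=E\sum_j\omega_j1(Z_j\in B)$. The following is a quantitative form of the theorem of Artstein (1983). The appendix gives a short proof.

**Lemma 1.** *For every target law $F$,*
$$\inf_\omega\|F^\omega-F\|=\sup_B\{F(B)-T(B)\}.$$
*A rule within $1/n$ of the infimum can be chosen measurably in the target and the scheme.*

To *aim* a record at $F$ means to apply this rule. Aiming controls bias but leaves imputation variance. We remove the variance by calibration, using a small reserve of records to offset the errors of the rest.

Let $\phi_1,\phi_2,\dots$ list the indicators of rational boxes in $(o,z)$, over all missingness patterns. Put $m=\lceil n^{3/4}\rceil$, $t_K=\min(1,K^3n^{-1/4})$, and
$$\hat d_i(t)=\sup_B\big[\hat F_i(B)+t\min\{\hat F_i(B),\hat F_i(B^c)\}-T_{O_i}(B)\big].$$
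By Lemma 1, $\hat d_i(t)$ is the worst optimal error over targets $(1+\psi)\hat F_i$ with $|\psi|\le t$ and $\hat F_i\psi=0$, for $t\le1$. Define
$$\langle g,g'\rangle_n=(n-m)^{-1}\sum_{i>m}{\rm Cov}_{\hat F_i}(g,g'),\qquad \|g\|_n^2=\langle g,g\rangle_n .$$

**Step 0.** Let $K$ be the largest integer in $[1,\log n]$ with $n^{-1/2}\sum_{i\le m}\hat d_i(t_K)\le1/K$. Take $K=1$ if there is none.

**Step 1.** Aim each record $i>m$ at $\hat F_i$, and call the resulting mean law $\tilde F_i$. Define
$$N_n(g)=\frac1n\sum_{i>m}\Big\{\sum_j\omega_{ij}g(O_i,Z_{ij})-\tilde F_ig\Big\}.$$

**Step 2.** With $s=(N_n(\phi_k))_{k\le K}$ and $\Gamma=(\langle\phi_k,\phi_l\rangle_n)_{k,l\le K}$, compute $\zeta=(\Gamma+I/K)^{-1}s$.

**Step 3.** If $(n/m)\|\zeta\|_1\le t_K$, aim each record $i\le m$ at
$$\Big\{1-\frac nm\sum_{k\le K}\zeta_k(\phi_k-\hat F_i\phi_k)\Big\}\hat F_i .$$
Otherwise aim it at $\hat F_i$.

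### 3.2 Asymptotic Results

We begin with a sufficient condition and a necessary condition that apply to any scheme.

**Lemma 2.** *Steps 0–3 are fully efficient if, for every $C>0$,*
$$n^{-1/2}\sum_{i\le n}\hat d_i(0)=o_p(1),\qquad n^{-1/2}\sum_{i\le m}\hat d_i(Cn^{-1/4})=o_p(1).\tag{1}$$

*Proof.* Take $0\le g\le1$. The integer $K$ depends only on the observed data, and (1) gives $K\to\infty$ in probability. Given the data, $E|s|^2\le K/n$, and hence $E\|\zeta\|_1^2\le K^4/n$. For large $n$, the test in Step 3 therefore fails with conditional probability at most $K^{-2}$.

By (1) and Step 0, the errors of aiming contribute $o_p(n^{-1/2})$ to $D_n(g)$. Given the data and Step 1, the reserve contributes variance at most $m/n^2=o(1/n)$. Thus
$$D_n(g)=N_n(g)-\zeta^Tv'+o_p(n^{-1/2}),\qquad v'_k=\frac1m\sum_{i\le m}{\rm Cov}_{\hat F_i}(\phi_k,g).$$

Let $v_k=\langle\phi_k,g\rangle_n$. Replacing $\hat\eta$ by $\eta_0$ changes each covariance by at most $3|\hat\eta-\eta_0|\int G(O_i,z)dz$. After this replacement, $v_k$ and $v_k'$ are averages of bounded independent variables with a common mean. So $|v-v'|=O_p\{(\log n/m)^{1/2}\}$ and $\zeta^T(v-v')=o_p(n^{-1/2})$. With $w=(\Gamma+I/K)^{-1}v$, we obtain
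$$D_n(g)=N_n(g-w^T\phi)+o_p(n^{-1/2}).$$

The vector $w$ depends only on the data and minimizes
$$J(w)=\|g-w^T\phi\|_n^2+|w|^2/K .$$
Since $J(w)\le J(0)\le1$, we have $|g-w^T\phi|\le1+K$. For any fixed, finitely supported $w^0$,
$$J(w)\le E\,{\rm Var}_{F_O}(g-w^{0T}\phi)+o_p(1).$$
The span of the $\phi_k$ is dense in $L^2$, so $J(w)=o_p(1)$.

Put $h=g-w^T\phi$. By Jensen's inequality, the conditional variance of $\sum_j\omega_{ij}h(O_i,Z_{ij})$ is at most $\tilde F_i(h-\hat F_ih)^2$. Consequently
$$nE\{N_n(h)^2\mid\text{data}\}\le J(w)+4(1+\log n)^2\Big\{\frac1n\sum_i\hat d_i(0)+\frac1n\Big\}=o_p(1).\qquad\square$$

For a set $B$ of pairs $(o,z)$, the symbols $F_o(B)$ and $T_o(B)$ refer to its section at $o$, and $D_n(B)=D_n(1_B)$. Let $I_i(B)$ indicate that some $(O_i,Z_{ij})$ lies in $B$. Every weighting satisfies
$$D_n(B)\le\frac1n\sum_i\{I_i(B)-\hat F_i(B)\}.\tag{2}$$

**Lemma 3.** *Let the scheme be adequate. Suppose that, along a subsequence, $1_{B_n}(o,z)-\chi_n(o)\to0$ pointwise, where $\chi_n$ is measurable with values in $\{0,1\}$. Then along that subsequence*
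$$\limsup\sqrt n\,E\{F_O(B_n)-T_O(B_n)\}\le0 .$$

*Proof.* Fix a fully efficient weighting. To pass from fixed sets to moving sets, we use the category argument of Saks (1933). Define a finite measure
$$\mu(S)=\sum_n2^{-n}E\,\frac1n\sum_i\Big\{\sum_j\omega_{ij}1_S(O_i,Z_{ij})+\hat F_i(S)\Big\}.$$
Measurable sets, modulo null sets, form a complete metric space under $\mu(S\triangle S')$. On this space the functions $q_n(S)=E\min\{1,\sqrt n|D_n(S)|\}$ are continuous and tend to zero pointwise.

Given $\epsilon>0$, Baire's theorem yields an $n_0$ and a ball, with center $S_0$ and radius $\delta$, on which $q_n\le\epsilon$ for all $n\ge n_0$. Now $D_n(S)=D_n(S_0\cup S)-D_n(S_0\setminus S)$. Hence $q_n(S)\le2\epsilon$ whenever $\mu(S)<\delta$ and $n\ge n_0$.

The function $g_n=1_{B_n}-\chi_n$ is a difference of indicators of two sets whose $\mu$-measures vanish. As the weights sum to one, $D_n(B_n)=D_n(g_n)=o_p(n^{-1/2})$. By dominated convergence,
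$$\frac1n\sum_i|\hat F_i(B_n)-F_{O_i}(B_n)|\le|\hat\eta-\eta_0|\,\frac1n\sum_i\int (G|g_n|)(O_i,z)\,dz=o_p(n^{-1/2}).$$
So (2) implies $n^{-1/2}\sum_i\{I_i(B_n)-F_{O_i}(B_n)\}\ge-o_p(1)$.

The summands are bounded, independent and identically distributed. Suppose their mean is at most $-\epsilon/\sqrt n$ infinitely often, and pass to a subsequence on which their variance converges. The centered sum has a normal, possibly degenerate, limit. The uncentered sum is then below $-\epsilon/2$ with probability at least $1/2-o(1)$, a contradiction. $\square$

Now let the $M$ values be independent draws from a proposal $H_o$ that does not depend on $n$. Assume that $H_o$ and each $F_{o,\eta}$ are mutually absolutely continuous. Let $r=dF_o/dH_o$, and let $q_o$ be the quantile function of $r$ under $H_o$. Define the Lorenz curve and its shortfall by
$$\Lambda_o(u)=\int_0^uq_o(t)\,dt,\qquad d_M(o)=\max_{0\le u\le1}\{u^M-\Lambda_o(u)\},\qquad\Delta_M=E\,d_M(O).$$

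**Theorem 1.**

*(a) Let $M\ge2$ be fixed. A consistent weighting exists if and only if $\Delta_M=0$. A fully efficient weighting exists if and only if, with probability one,*
$$\Lambda_O(u)>u^M\quad\text{for all }0<u<1.\tag{3}$$

*(b) Let $M\to\infty$. A fully efficient weighting exists if and only if $\sqrt n\,\Delta_M\to0$.*

*Whenever a fully efficient weighting exists, Steps 0–3 give one.*

*Proof.* For a set $B$ with $H_o(B^c)=u$,
$$F_o(B)-T_o(B)=u^M-F_o(B^c)\le u^M-\Lambda_o(u).$$
Equality holds when $B^c$ is a sublevel set $\{r<t\}$ or $\{r\le t\}$. Between $H_o(r<t)$ and $H_o(r\le t)$ the curve $\Lambda_o$ is linear, so $u^M-\Lambda_o(u)$ is strictly convex there. Therefore $d_M(o)=\sup_B\{F_o(B)-T_o(B)\}$.

The curve $\Lambda_o$ is continuous, and positive on $(0,1]$. If (3) holds or $M\to\infty$, it follows that for almost every $o$,
$$\liminf\{F_o(B_n)-T_o(B_n)\}\ge0\quad\Longrightarrow\quad\min\{H_o(B_n),H_o(B_n^c)\}\to0.\tag{4}$$

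First, we prove sufficiency in both parts. Take $G=0$ wherever $f(z\mid o;\eta_0)=0$, and put
$$\gamma_o(B)=\min\Big(\int_BG\,dz,\int_{B^c}G\,dz\Big),\qquad\delta_n(o,t)=\sup_B\{F_o(B)+t\gamma_o(B)-T_o(B)\}.$$
For $t_n\downarrow0$, choose $B_n$ within $t_n^2$ of this supremum. The supremum is nonnegative, so (4) applies and $\gamma_o(B_n)\to0$. Hence
$$0\le\{\delta_n(o,t_n)-d_M(o)\}/t_n\le\gamma_o(B_n)+t_n\to0 .$$
The ratio is at most $\int G\,dz$, so $E\,\delta_n(O,t_n)=\Delta_M+o(t_n)$.

When $|\hat\eta-\eta_0|\le C/\sqrt n$ and $n$ is large, Assumption 2 gives
$$\hat d_i(t)\le\delta_n(O_i,\,C/\sqrt n+2t).$$
On this event the two quantities in (1) are bounded by variables with means $\sqrt n\Delta_M+o(1)$ and $O(n^{1/4}\Delta_M)+o(1)$. Both means vanish, because (3) implies $\Delta_M=0$. Lemma 2 applies.

Second, we prove necessity in (b). Choose measurable $B_n$ with $F_o(B_n)-T_o(B_n)\ge d_M(o)/2$. For example, take the first such section in the countable algebra generated by rational boxes. Let $\chi_n(o)=1\{H_o(B_n)>1/2\}$.

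By (4), $1_{B_n}-\chi_n\to0$ in measure when $Z\mid O\sim H_O$. Every subsequence has a further subsequence converging almost everywhere, and converging everywhere once the $B_n$ are changed on a null set. Lemma 3 gives $\sqrt n\Delta_M\to0$.

Third, we treat consistency in (a). If $\Delta_M>0$, the set just chosen does not depend on $n$, and (2) gives $D_n(B)\le-\Delta_M/2+o_p(1)$. If $\Delta_M=0$, then $\hat d_i(0)\le|\hat\eta-\eta_0|\int G(O_i,z)dz$. Aiming every record at $\hat F_i$ then gives $D_n(g)=O_p(n^{-1/2})$.

Lastly, suppose (3) fails. For some $k$, with positive probability there is a $u\in[1/k,1-1/k]$ with $u^M\ge\Lambda_O(u)$. Take the smallest such $u$. By the strict convexity above, one of the two sublevel sets at $q_o(u)$ has a complement $B$ with
$$F_o(B)\ge T_o(B),\qquad0<T_o(B)<1 .$$
Let $B$ be empty for all other $o$. From (2),
$$\sqrt nD_n(B)\le n^{-1/2}\sum_i\{I_i(B)-T_{O_i}(B)\}+n^{-1/2}\sum_i\{F_{O_i}(B)-\hat F_i(B)\}.$$
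Given the data, the first term is asymptotically normal with mean zero and variance $E[T_O(B)\{1-T_O(B)\}]>0$. The second is a function of the data and is $O_p(1)$. Thus $\liminf{\rm pr}\{\sqrt nD_n(B)\le-1\}>0$ for every weighting. $\square$

**Remark 1 (One more imputation).** If $\Delta_M=0$, then $\Lambda_O(u)\ge u^M>u^{M+1}$ on $(0,1)$. One draw beyond the consistency threshold therefore removes the first-order imputation variance of every bounded analysis.

**Remark 2 (Nonnegativity).** The lower bounds rely on the weights being fractions. The signed weights $1/M+(r_j-\bar r)/(M-1)$, with $r_j=r(Z_j)$, sum to one and are unbiased for every $M\ge2$.

## 4 A Gaussian Confounder

### 4.1 Model Setup

Let $X=(X_1,X_2)$. The vector $X_1$ is always observed and includes an intercept. The scalar $X_2$ is missing when $R=0$. Suppose
$$X_2=\alpha^TX_1+\sigma Z,\qquad Y=\beta_A^TX_1+b_AX_2+\varsigma\varepsilon,\qquad\sigma,\varsigma>0 .$$
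Here $Z\sim\mathcal N(0,1)$ is independent of $X_1$, and $\varepsilon\sim\mathcal N(0,1)$ is independent of $(X,A)$. We describe imputed values on the standardized scale $Z$. Define
$$\rho_a=\frac{|b_a|\sigma}{(b_a^2\sigma^2+\varsigma^2)^{1/2}},\qquad\rho=\max(\rho_0,\rho_1).$$
Thus $\rho_a$ is the absolute partial correlation of $X_2$ and $Y(a)$ given $X_1$. The standardized outcome residual
$$V=\rho_AZ+(1-\rho_A^2)^{1/2}\,{\rm sign}(b_A)\,\varepsilon,\qquad{\rm sign}(0)=1,$$
is a function of $O$.

**Assumption 3 (Gaussian model).** The model above holds, $\rho>0$, and $X_1$ is sub-Gaussian. For $\theta$ near its true value, the propensity score $e(x;\theta)$ lies in $[c_1,c_2]$ and has continuous $k$th derivatives in $\theta$ of size $O(1+|x|^k)$, $k=1,2$. In an arm with $\rho_a=\rho$, and for $X_1$ in some set of positive probability, ${\rm pr}(R=0\mid X_1,A,Y)$ is bounded away from zero on $\{V\ge0\}$ or on $\{V\le0\}$.

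The last condition holds for any linear logistic missingness model. A scheme is *blind* if, for incomplete records, its law depends only on $X_1$. Blind schemes may use dependent or deterministic values.

### 4.2 Required Imputation Sizes

**Theorem 2.** *Suppose Assumption 3 holds.*

*(a) Let $\lambda$ be the positive root of $\kappa\lambda^2+(\kappa-1)\lambda=\rho^2$, where $\kappa>0$. Independent draws from $\mathcal N(0,\kappa)$ are adequate if and only if*
$$M\big/(n/\log n)^{\lambda/2}\to\infty .$$
*For the proposal $f(X_2\mid X_1)$, we have $\kappa=1$ and $\lambda=\rho$.*

*(b) There are $c,C>0$ such that independent draws from a $t(\nu)$ law of fixed scale are adequate if $M\ge C(\log n)^{1+\nu/2}$, and are not if $M\le c(\log n)^{1+\nu/2}$.*

*(c) There are $c,C>0$ such that some blind scheme with $M\le C\sqrt{\log n}$ is adequate, and none with $M\le c\sqrt{\log n}$ is.*

The proof is in the appendix.

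### 4.3 A Closed-Form Weighting Step

Steps 0–3 require integration against $\hat F_i$, which FI is meant to avoid. In case (a) no such integration is needed. For an incomplete record, let
$$r_j=f(X_1,Z_j,A,Y;\eta)/h(Z_j)$$
be the usual unnormalized ratios, where $h$ is the proposal density. Replace the usual weight $r_j/\sum_kr_k$ by
$$\omega_j(\eta)=r_j\int_0^{1/\max_kr_k}\prod_{k\ne j}(1-tr_k)\,dt.\tag{5}$$
This is the probability that $j$ maximizes $r_k/U_k$ for independent uniform $U_k$. It is the selection probability of priority sampling (Duffield et al., 2007), studied as the *uniform race* by Shin et al. (2026). The imputation and maximization steps of FI stay as they are.

**Remark 3 (Ascent).** Let $\Psi(x)=E\max_j(x_j-\log U_j)$, and let $\omega$ be (5) at $r_j=e^{x_j}$. Evaluating at the index that is optimal for $x$ gives
$$\Psi(x')\ge\Psi(x)+\sum_j\omega_j(x'_j-x_j).$$
So no iteration decreases $\sum_i\Psi\{\log r_i(\eta)\}$, where a complete record contributes its log-likelihood.

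**Theorem 3.** *In the setting of Theorem 2(a), let $|g_\eta(o,z)|\le C(1+|o|+|z|)^q$ with $q\ge0$. Let $g_\eta$ be Lipschitz in $\eta$ near $\eta_0$, with a constant of polynomial growth in $(o,z)$. Suppose $\log M=O(\log n)$ and*
$$M\big/\{n(\log n)^{q-1}\}^{\lambda/2}\to\infty .$$
*Then for every $C$, the weights (5) satisfy*
$$\sup_{|\eta-\eta_0|\le C/\sqrt n}\Big|\frac1{\sqrt n}\sum_i\Big\{\sum_j\omega_{ij}(\eta)g_\eta(O_i,Z_{ij})-F_{O_i,\eta}\,g_\eta\Big\}\Big|=o_p(1).$$

The proof is in the appendix. Taking $q=0$ shows that (5) attains the threshold of Theorem 2(a). A further logarithmic factor covers the unbounded functions used to estimate the average treatment effect.

**Corollary 1.** *In the same setting, let $\hat\eta$ be the maximum likelihood estimator and let the observed-data information $\mathcal I_{\rm obs}$ be nonsingular. Suppose $\log M=O(\log n)$ and $M/(n\log n)^{\lambda/2}\to\infty$. With probability tending to one, the imputed score equation with weights (5) has a $\sqrt n$-consistent root. Every such root equals $\hat\eta+o_p(n^{-1/2})$. The resulting IPW and AIPW estimators differ from their $M=\infty$ versions by $o_p(n^{-1/2})$.*

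*Proof.* The complete-data score has $q=2$, and its mean under $F_{o,\eta}$ is the observed-data score. By Theorem 3 and a Taylor expansion, the imputed score divided by $\sqrt n$ equals
$$-\mathcal I_{\rm obs}\sqrt n(\eta-\hat\eta)+o_p(1),$$
uniformly on $|\eta-\eta_0|\le C/\sqrt n$. It is continuous in $\eta$, so Brouwer's theorem gives a root, and the expansion locates every $\sqrt n$-consistent root.

The IPW and AIPW functions $U_\eta$ have $q=1$. The map $\eta\mapsto n^{-1}\sum_iF_{O_i,\eta}U_\eta$ is Lipschitz with an $O_p(1)$ constant. A second application of Theorem 3 completes the proof. $\square$

## 5 Application to Two Populations of Corder and Yang

The appendix of Corder and Yang (2019) illustrates FI on binary variables with
$${\rm pr}(X_2=1\mid X_1)=0.4+0.2X_1,\quad e(X)=\frac1{1+e^{X_1+X_2}},\quad{\rm pr}(Y=1\mid X,A)=\frac1{1+e^{X_1+X_2-2A}}.$$
Take independent draws from $f(X_2\mid X_1)$. For a binary confounder, (3) says that $M>\log F_o(z)/\log H_o(z)$ for $z=0,1$.

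**Table 1.** Thresholds in the binary population.

| $(X_1,A,Y)$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $F_o(1)$ | .588 | .344 | .447 | .229 | .685 | .445 | .553 | .313 |
| Threshold for $M$ | 1.73 | 1.16 | 1.16 | 1.61 | 1.26 | 1.59 | 1.16 | 2.28 |

With two draws no weighting is consistent. With three draws a fully efficient weighting exists.

Their simulation study has $\sigma^2=0.75$, $b_0=1$, $b_1=1.25$ and $\varsigma=1$, so $\rho^2=75/139$. Suppose its propensity score is smoothly bounded away from zero and one, as overlap requires. The proposal $f(X_2\mid X_1)$ then has threshold about $(n/\log n)^{0.37}$. Doubling the proposal variance lowers the exponent to about $0.16$. A centered $t(4)$ proposal needs order $(\log n)^3$.

## 6 Summary and Future Work

For independent draws from a fixed proposal, we have determined exactly when frozen imputed values can be weighted so that every bounded analysis behaves as it would with infinitely many. The answer depends only on the Lorenz curves of the importance ratios. For a Gaussian confounder drawn from its law given the covariates, the strength of its association with the outcome sets the exponent, and a small change to the FI algorithm attains the threshold.

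The results have limits. The lower bounds concern a data set intended for all bounded analyses, and one prespecified analysis may need fewer values. Steps 0–3 are an asymptotic construction and are not tuned for practice. Remark 3 gives ascent, but does not show that the iteration reaches the root in Corollary 1 from every starting point. We have also treated the proposal as nonrandom. Estimated proposals and the finite-sample behavior of (5) remain to be studied.

## A1 Appendix

### A1.1 Weighting a Single Record

**Proof of Lemma 1.** The rules form a convex, weakly compact subset of $L^2(Q)^M$. For measurable $0\le g\le1$, the quantity $Fg-F^\omega g$ is affine in each argument and weakly continuous in $\omega$. Under these conditions the minimax theorem of Fan (1953) allows us to exchange the infimum and supremum:
$$\inf_\omega\|F^\omega-F\|=\sup_g\{Fg-E\max_jg(Z_j)\}=\sup_g\int_0^1\{F(g>t)-T(g>t)\}\,dt .$$
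The last expression equals $\sup_B\{F(B)-T(B)\}$.

For measurability, all suprema over sets may be restricted to the countable algebra generated by rational boxes. Consider the rules that take finitely many rational values, on sets in the corresponding algebra for $(Z_1,\dots,Z_M)$. They form a countable family that is $L^1(Q)$-dense among all rules, for every $Q$. Choose the first one within $1/n$ of the infimum. $\square$

We also need three properties of (5). The first is a variant of the error bounds of Shin et al. (2026).

**Lemma A1.** *The weights (5) satisfy the following.*

*(i) For independent draws from $H$ and $r=dF/dH$, we have $\|F^\omega-F\|\le F(e^{-M/r})$.*

*(ii) With $S=\sum_kr_k$ and $r_*=\max_kr_k$, we have $\sum_j|\omega_j-r_j/S|\le2r_*/S$.*

*(iii) $\sum_j|\omega_j(r)-\omega_j(r')|\le4\max_k|\log r_k-\log r'_k|$.*

*Proof.* The weights are unchanged by rescaling all the $r_k$. For (i), Jensen's inequality gives $H(1-tr)_+\ge(1-t)_+$. Hence
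$$\frac{dF^\omega}{dH}(z)=Mr(z)\int_0^{1/r(z)}\{H(1-tr)_+\}^{M-1}dt\ge r(z)\{1-e^{-M/r(z)}\}.$$

For (ii), Bernoulli's inequality gives $1-tr_k\ge(1-tr_*)^{r_k/r_*}$. Integration yields $\omega_j\ge r_j/(S+r_*)$. Both weight vectors sum to one, so (ii) follows.

For (iii), let $\delta$ be the maximum on the right. The ratio $\omega_j/r_j$ is nonincreasing in each $r_k$, and $e^{-\delta}r'\le r$. Thus $\omega_j(r')=\omega_j(e^{-\delta}r')\ge e^{-2\delta}\omega_j(r)$, which gives (iii). $\square$

### A1.2 Imputation Sizes in the Gaussian Model

By symmetry, let the half-line in Assumption 3 be $V\ge0$. All lower bounds below use records in the arm and the set of $X_1$ named there.

Overlap has two consequences.

- Given $X_1$, the density of $(A,Z,V)$ at $A=a$ is within constant factors of the standard bivariate normal density with correlation $\rho_a$. So the density of $F_o$ is within constant factors of that of $\mathcal N(\rho_av,1-\rho_a^2)$.
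- For $\eta$ near $\eta_0$, $f(z\mid o;\eta)$ is within constant factors of a normal density with mean $O(1+|o|)$ and variance bounded away from zero and infinity.

Also, $\partial_\eta\log f(z\mid o;\eta)=O(1+|o|^2+z^2)$. Thus $\int\sup_\eta|\partial_\eta f|\,dz$ grows polynomially in $o$, which verifies Assumption 2.

**Proof of Theorem 2.** Extra draws cannot destroy adequacy, since they may receive zero weight. In (a) and (b) we may therefore replace $M$ by $\max(M,\lceil\log n\rceil)$ when proving necessity, and apply Theorem 1(b).

*(a)* Put $W=(Z-\rho_aV)/(1-\rho_a^2)^{1/2}$. In arm $a$, the ratio $r$ is within constant factors of $\exp\{(Z^2/\kappa-W^2)/2\}$. Under the bivariate normal law, $Z$ and $W$ are standard normal with correlation $(1-\rho_a^2)^{1/2}$. After whitening, the form $Z^2/\kappa-W^2$ has trace $1/\kappa-1$ and determinant $-\rho_a^2/\kappa$.

The form is therefore distributed as $\lambda_a\xi_1^2-\lambda_a'\xi_2^2$, with $\xi_1,\xi_2$ independent standard normal. Here $\lambda_a'\ge0$ and $0\le\lambda_a\le\lambda$, with $\lambda_a=\lambda$ when $\rho_a=\rho$. To bound its tail from above, drop $\xi_2$. To bound it from below, restrict to $|\xi_2|\le1$. The form is even in $(Z,V)$, so requiring $V\ge0$ costs a factor of two. Under the true law of $(O,Z)$, it follows that
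$$p(t):={\rm pr}(R=0,\ r>t)\asymp t^{-1/\lambda}(\log t)^{-1/2}\qquad(t\to\infty).$$

For $B=\{r>2M\}$, we have $T_o(B)\le MH_o(B)\le F_o(B)/2$. Hence $\Delta_M\ge p(2M)/2$. Lemmas 1 and A1(i) give
$$\Delta_M\le E\{1(R=0)e^{-M/r}\}=\int_0^\infty e^{-t}p(M/t)\,dt\le CM^{-1/\lambda}(\log M)^{-1/2},\tag{A1}$$
where the last step splits the integral at $t=\sqrt M$. Thus $\sqrt n\Delta_M\to0$ if and only if $M^{2/\lambda}\log M/n\to\infty$. This is equivalent to the stated condition.

*(b)* It suffices to prove $-\log\Delta_M\asymp M^{2/(\nu+2)}$.

To bound $\Delta_M$ from above, put $\ell=\epsilon M^{1/(\nu+2)}$ and take a record with $|v|\le\ell$. On $J=[\rho_av-\ell,\rho_av+\ell]$, the proposal density is at least $c\ell^{-\nu-1}$. If $B\subset J$ has Lebesgue measure $x\le2\ell$, then
$$1-T_o(B)\le\exp(-c\,\epsilon^{-\nu-2}\ell x).$$
The density of $F_o$ is uniformly bounded, so $1-F_o(B)\ge e^{-Cx}$ for $x$ below some fixed $x_0>0$. For $x\ge x_0$, comparison with the normal law gives $1-F_o(B)\ge e^{-Cx^2}$. In both cases $1-F_o(B)\ge e^{-C\ell x}$ once $\ell\ge1$.

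For small $\epsilon$, it follows that $F_o(B)\le T_o(B)$ for all $B\subset J$. So $d_M(o)\le F_o(J^c)\le Ce^{-\ell^2/2}$. Adding ${\rm pr}(|V|>\ell)$ gives $\Delta_M\le Ce^{-\ell^2/2}$.

To bound $\Delta_M$ from below, put $\ell=LM^{1/(\nu+2)}$ and take $v\in[\ell,\ell+1]$. For $B=[\rho v/2,\infty)$, we have $H_o(B)\le Cv^{-\nu}$. Hence
$$F_o(B)-T_o(B)\ge\exp(-CL^{-\nu-2}v^2)-C\exp(-\rho^2v^2/8).$$
For a large fixed $L$ and all large $M$, this is at least $\tfrac12\exp(-\rho^2v^2/16)$. Such incomplete records have probability at least $c\exp\{-(\ell+1)^2/2\}$. So $\Delta_M\ge e^{-C\ell^2}$.

*(c)* For the upper bound we use randomly shifted lattices, a device of Cranley and Patterson (1976). On the original scale of $X_2$, impute the values
$$\{U_l+j:\ 1\le l\le k,\ j\in\mathbb Z,\ -L\le j<L\},\qquad L=\lceil C_1\sqrt{\log n}\rceil .$$
The $U_l$ are independent and uniform on $[0,1)$, and $k$ is a constant chosen below. Thus $M=2kL$.

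Let $\hat\eta$ be near $\eta_0$, and let $F'=(1+\psi)\hat F_i$ be a probability law with $|\psi|\le1/2$. The periodization of a normal density is bounded above and below, uniformly in its mean and over compact sets of positive variances. So the fractional part of $X_2$ has density in $[1/C_0,C_0]$ under $F'$, for a fixed $C_0\ge2$.

Put $u_0=1-1/(2C_0)$, and choose $k$ with $u_0^{k-1}\le1/C_0$. Then
$$u^k\le\max\{u/C_0,\ 1-C_0(1-u)\}\qquad(0\le u\le1).$$
The first term gives the bound on $[0,u_0]$. The second gives it on $[u_0,1]$, by convexity.

For $B\subset[-L,L)$, let $1-u$ be the Lebesgue measure of $B$ reduced modulo one. Then $1-T(B)=u^k\le1-F'(B)$. Consequently
$$\hat d_i(1/2)\le2\hat F_i(|X_2|\ge L)$$
for each incomplete record. If $C_1$ is large, then with probability tending to one the right side is at most $1/n$ for all such records. This proves (1), and Lemma 2 applies.

For the lower bound, let $N=\lfloor\sqrt{\log n}/4\rfloor$ and $J_k=[\rho k,\rho(k+1))$ for $N\le k<2N$. There is a $c_0>0$ such that $F_o(J_k)\ge c_0$ whenever $v\in[k,k+1)$.

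For a blind scheme, $T_o$ depends only on $x_1$, and $\sum_kT_o(J_k)\le M$. If $M\le c_0N/2$, there is a first index $k(x_1)$ with $T_o(J_{k(x_1)})\le c_0/2$. Let $B_n$ consist of the pairs $(o,z)$ such that the record is incomplete, lies in the designated arm and set of $X_1$, and satisfies
$$v\in[k(x_1),k(x_1)+1),\qquad z\in J_{k(x_1)} .$$
Since $N\to\infty$, we have $1_{B_n}\to0$ pointwise. But
$$E\{F_O(B_n)-T_O(B_n)\}\ge c\,e^{-(2N)^2/2}\ge c\,n^{-1/8}.$$
By Lemma 3, the scheme is not adequate. $\square$

### A1.3 Accuracy of the Closed-Form Weights

**Proof of Theorem 3.** Write $\xi_\eta=\sum_j\omega_j(\eta)g_\eta(O,Z_j)-F_{O,\eta}g_\eta$. We control its mean, its variance at $\eta_0$, and its variation in $\eta$.

First, let $\ell=C_1\sqrt{\log n}$ and consider the box $|o|,|z|\le\ell$. The pair $(O,Z)$ is sub-Gaussian when $Z$ follows the proposal. It is also sub-Gaussian, uniformly for $\eta$ near $\eta_0$, when $Z\sim F_{O,\eta}$. Since $M$ grows at most polynomially, points outside the box contribute $O(1/n)$ to $E\xi_\eta$ if $C_1$ is large.

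Inside the box, $|\log f(z\mid o;\eta)-\log f(z\mid o;\eta_0)|\le C\ell^2/\sqrt n$. The two densities, and their ratios to $h$, therefore agree within a factor of two. Lemma A1(i) and (A1) give, uniformly over the ball,
$$|E\xi_\eta|\le C\ell^q\big[E\{1(R=0)e^{-M/(2r)}\}+n^{-1}\big]\le C\ell^q\{M^{-1/\lambda}(\log M)^{-1/2}+n^{-1}\}.\tag{A2}$$
This is $o(n^{-1/2})$ by the condition on $M$.

Second, we show that $E\xi_{\eta_0}^2\to0$. For each $o$, the ratio $r$ is integrable under the proposal, so $r_*/S\to0$ almost surely. For bounded $g$, Lemma A1(ii) and the law of large numbers give $\xi_{\eta_0}\to0$ in probability, and hence in $L^2$.

For general $g$, truncate at a level $b$ and let $g'=g_{\eta_0}1(|g_{\eta_0}|>b)$. Apply Jensen's inequality, and then (A2) to $g'^2$ with $2q$ in place of $q$:
$$E\Big\{\sum_j\omega_jg'(O,Z_j)\Big\}^2\le E\,F_Og'^2+o(1).$$
The same bound holds for $E(F_Og')^2$. Letting $b\to\infty$ proves the claim. Together with (A2), it gives $n^{-1/2}\sum_i\xi_{\eta_0,i}=o_p(1)$.

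Lastly, Lemma A1(iii) shows that $\xi_\eta$ is Lipschitz in $\eta$. Its constant $L_n$ is bounded by a polynomial in $|O|$ and $\max_j|Z_j|$, so $EL_n^2$ is at most a power of $\log n$.

Let $\mathbb G_n$ be the centered empirical process. For a class that is Lipschitz in a finite-dimensional parameter, the bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives
$$E\sup_{|\eta-\eta_0|\le\delta}|\mathbb G_n(\xi_\eta-\xi_{\eta_0})|\le C\delta\,(EL_n^2)^{1/2},$$
with $C$ depending only on the dimension. For $\delta=O(n^{-1/2})$ the bound tends to zero. Combining the three estimates proves the theorem. $\square$
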